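# A Short Proof of Asymptotic Normality for the Sufficient Reduction in Mixed Effects Binomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berman, Johnson and Shen (2023) simplify Gibbs sampling for mixed effects binomial regression by replacing $k$ latent effects with a fixed number of linear statistics and one quadratic statistic. Their main result is that these statistics are jointly asymptotically normal when the latent effects are treated as Gaussian. We give a short proof based on one scalar Gaussian integral. It requires no series expansion, remainder estimate or central limit theorem. We assume that the standardized covariances converge and that the largest eigenvalue of the quadratic statistic is negligible relative to its standard deviation. We also prove that both conditions are necessary, so the argument covers every case in which the conclusion holds. Under the corresponding conditions, it also applies to a two-level logistic model.

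**Keywords:** asymptotic normality, generalized linear mixed models, moment generating function, quadratic form, sufficient reduction.

## 1 Introduction

Normal approximations have long been used to ease Bayesian computation in generalized linear mixed models. Yee et al. (2002) and Su and Johnson (2006) built joint posterior approximations from approximately normal full conditionals. Berman et al. (2023), hereafter BJS, concentrated on the latent effects. They observed that the other blocks of the Gibbs sampler depend on these effects through only a few linear statistics and one quadratic statistic, which they called a sufficient reduction. Their Proposition 2 gives the joint normal limit of this reduction. Its proof expands a moment generating function (mgf) in a Taylor series and uses four technical assumptions.

Limit theorems for quadratic forms can be reached in several other ways. De Jong (1987) treated general quadratic forms in independent variables, and Kelejian and Prucha (2001) treated linear-quadratic forms by a martingale central limit theorem. For Gaussian variables, one can use cumulant formulas (Mathai and Provost, 1992), the fourth moment theorem and its vector version (Nualart and Peccati, 2005; Peccati and Tudor, 2005), or Stein's method (Nourdin and Peccati, 2009). For a mean zero Gaussian vector, necessary and sufficient eigenvalue conditions are given by Viitasaari (2015, Theorem 2.7).

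The work closest to our argument concerns tail bounds. Laurent and Massart (2000) bounded the log mgf of a weighted sum of chi-squares from above. Bechar (2009) allowed a linear term; see also Spokoiny (2024, Lemma B.11). The Gaussian integral below, and the upper bound obtained from it, come from this literature. Our observation is that the integral can be written so that a matching lower bound is visible at the same time, and that the two bounds prove the joint limit theorem outright.

We work with the model

$$
Y_i\mid u_i\sim \mathrm{Bin}\{n_i,\operatorname{expit}(u_i)\},\qquad u_i\mid\beta,\tau\sim N(x_i\beta,1/\tau),\qquad i=1,\dots,k, \tag{1}
$$

with independence across $i$. The $k\times p$ matrix $X$ with rows $x_i$ has rank $p<k$, and $p$ is fixed. The proof rests on the following identity, valid for $\zeta\sim N(0,1)$, real $a$ and $\lambda<1/2$:

$$
\log E\,e^{a\zeta+\lambda(\zeta^2-1)}=\frac{a^2/2}{1-2\lambda}+\int_0^1\frac{2\lambda^2x}{1-2\lambda x}\,dx. \tag{2}
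$$

The numerators are nonnegative and the denominators lie within $2|\lambda|$ of one. Replacing the denominators by one gives half the variance of the exponent, which is the value for a centered normal variable. The *relative* error is therefore small whenever $\lambda$ is small, however large $a$ may be. Relative errors of nonnegative terms do not grow under summation, so there is no remainder to estimate.

The assumptions (A1)–(A4) of BJS and their proof are written out only in a supplement that we were unable to consult. We know them from their description in the article. To ensure that no generality is lost, we prove the limit theorem under conditions that we show to be necessary as well as sufficient.

Section 2 states the results for model (1), Section 3 treats the two-level model, and Section 4 compares the argument with the alternatives. All proofs are in the Supplementary Material at the end of this paper. The proof of the main result is Section S1.

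## 2 Method

### 2.1 Normal approximation

Suppose that each $\tilde\pi_i=y_i/n_i$ lies in $(0,1)$, as in BJS. Write $\tilde u_i=\operatorname{logit}(\tilde\pi_i)$, $w_i=n_i\tilde\pi_i(1-\tilde\pi_i)$ and $\ell_i(x)=y_ix-n_i\log(1+e^x)$. The full conditional of $u=(u_1,\dots,u_k)'$ has kernel

$$
\exp\Big\{\sum_i\ell_i(u_i)-\frac{\tau}{2}\|u-X\beta\|^2\Big\}. \tag{3}
$$

Replacing $\ell_i(u_i)$ by $\ell_i(\tilde u_i)-w_i(u_i-\tilde u_i)^2/2$ gives a kernel of $N_k(u_0,D_0)$, where

$$
D_0=\operatorname{diag}(d_i),\qquad d_i=(w_i+\tau)^{-1},\qquad u_{0i}=d_i(w_i\tilde u_i+\tau x_i\beta). \tag{4}
$$

Let $R(u)$ be the ratio of (3) to this kernel, so that $R(\tilde u)=1$. For completeness we record the first proposition of BJS, making explicit the sense in which we read its convergence in probability. Its proof is the Taylor argument that they outline, and it is not needed for the main result.

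**Proposition 1.** *Fix $k,X,\beta,\tau$ and let $\min_i n_i\to\infty$. If the counts are generated from a fixed latent vector $u^*$, then $R(u)\to1$ in probability, both for $u=u^*$ and for $u$ drawn, given $y$, from $N_k(u_0,D_0)$. The same holds if $(u,y)$ is generated by (1), in which case $u$ given $y$ has the exact full conditional.*

### 2.2 Normal approximation with sufficient reduction

Following BJS, we now take $u\sim N_k(u_0,D_0)$ exactly. The data and the parameters are conditioned on and may vary with $k$. Put $A=(X'X)^{-1}X'$, $P_X=XA$ and $B=I_k-P_X$. The sufficient reduction consists of $T_1=Au$ and $T_2=u'Bu$. Its standardized version is

$$
\tilde T_1=(AD_0A')^{-1/2}(T_1-Au_0),\qquad \tilde T_2=(T_2-ET_2)/\sigma_k,
$$

where $\sigma_k^2=\operatorname{var}(T_2)>0$. Define

$$
\varepsilon_k=\lambda_{\max}(D_0^{1/2}BD_0^{1/2})/\sigma_k,\qquad c_k=\operatorname{cov}(\tilde T_1,\tilde T_2).
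$$

We use two conditions as $k\to\infty$.

* **(C1)** $\varepsilon_k\to0$.
* **(C2)** $c_k\to c$ for some $c\in\mathbb R^p$.

Condition (C1) says that no single chi-square component of $T_2$ is appreciable. Condition (C2) defines the vector $c$ in the limit, which is the role of (A3) in BJS.

**Proposition 2.** *Let $u\sim N_k(u_0,D_0)$. For $s\in\mathbb R^p$ and $t\in\mathbb R$ with $2|t|\varepsilon_k<1$, put $v_k=s's+2t\,s'c_k+t^2$. Then*

$$
\frac{v_k/2}{1+2|t|\varepsilon_k}\;\le\;\log E\exp(s'\tilde T_1+t\tilde T_2)\;\le\;\frac{v_k/2}{1-2|t|\varepsilon_k}. \tag{5}
$$

*If (C1) and (C2) hold, then*

$$
\begin{pmatrix}\tilde T_1\\ \tilde T_2\end{pmatrix}\xrightarrow{L}N_{p+1}\left(\begin{pmatrix}0\\0\end{pmatrix},\begin{pmatrix}I_p&c\\c'&1\end{pmatrix}\right)\qquad(k\to\infty). \tag{6}
$$

The limit (6) is the conclusion of Proposition 2 of BJS. The next result shows that any assumptions sufficient for it, whatever their wording, imply ours.

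**Proposition 3.** *Let $u\sim N_k(u_0,D_0)$. If (6) holds, then (C1) and (C2) hold.*

Condition (C1) is also easy to check directly.

**Corollary 1.** *Let $u\sim N_k(u_0,D_0)$ with the moments (4), and suppose that (C2) holds. Each of the following implies (C1), and hence (6):*

*(a) $\operatorname{var}(T_2)\to\infty$;*

*(b) $\operatorname{tr}\{(BD_0)^m\}/\sigma_k^m\to0$ for some fixed integer $m\ge3$;*

*(c) $\sum_i d_i^2/\max_i d_i^2\to\infty$.*

BJS describe (A2) as the existence of an asymptotic variance and (A4) as control of a Taylor remainder. Part (a) covers any assumption that $\operatorname{var}(T_2)/k$ has a positive limit, and then no remainder condition is needed. Part (b) covers any assumption that a higher-order trace term of the expansion vanishes. Part (c) holds, for every design, when $\max_iw_i/\min_iw_i$ is bounded.

## 3 Extension to a two-level logistic model

BJS also consider binary responses with $\operatorname{logit}P(Y_{ij}=1\mid u)=X_{ij}\beta+u_i$ and $u\sim N_k(S\gamma,\tau^{-1}I_k)$. Here $S$ is a $k\times q$ matrix of rank $q<k$, with $p$ and $q$ fixed. They approximate the full conditional of $u$ by a normal law $N_k(\mu_u,V)$, where $V^{-1}-\tau I_k$ is positive semidefinite.

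The reduction now consists of two linear statistics, $T_1$ and $T_3$, and the quadratic statistic $T_2=u'B_Su$, where $B_S=I_k-S(S'S)^{-1}S'$. BJS support its normal approximation with a sketch. Our proof applies unchanged, because it does not use the particular form of the linear statistics.

**Proposition 4.** *Let $u\sim N_k(\mu_u,V)$. Let $W_k$ be any nonrandom linear rescaling, of fixed dimension, of the centered vector $(T_1',T_3')'$, and let $\tilde T_2$ be the standardized $T_2$. Suppose that the covariance matrix of $(W_k',\tilde T_2)'$ converges to $\Sigma$ and that*

$$
\lambda_{\max}(V^{1/2}B_SV^{1/2})/\operatorname{sd}(T_2)\to0.
$$

*Then $(W_k',\tilde T_2)'\xrightarrow{L}N(0,\Sigma)$. For fixed $\tau$, the eigenvalue condition holds whenever $\operatorname{var}(T_2)\to\infty$.*

## 4 Discussion

The proof of Proposition 2 uses the spectral theorem, identity (2) and the continuity theorem for mgfs. It shares the use of mgfs with BJS, but it has no expansion and no remainder. It also does not need their explicit formulas for the mean and covariance of $(T_1,T_2)$. Compared with the cumulant, martingale and Wiener chaos approaches, it needs no moment beyond the second and no earlier normal approximation theorem.

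The most familiar elementary alternative is to diagonalize and apply Lindeberg's theorem. That requires an additional step here, because the summands need not be individually negligible. Even when $D_0$ is a multiple of the identity, $\tilde T_1$ depends on only $p$ of the diagonalizing coordinates. In general one must separate the coordinates with large linear coefficients and treat them differently. Identity (2) handles all coordinates alike.

Like the result of BJS, Proposition 2 concerns the Gaussian approximation to $u$. Proposition 1 keeps $k$ fixed while Proposition 2 lets it grow, so together they do not give a limit theorem under the exact full conditional. Nor do they bound the error in the stationary distribution of the approximate sampler.

## Supplementary Material

### S1 Proof of Proposition 2

We use the standard continuity theorem for mgfs. It states that if random vectors $U_k$ and $U$ in $\mathbb R^m$ have mgfs that are finite on a common neighborhood of the origin, and the mgf of $U_k$ converges to that of $U$ at each point there, then $U_k\xrightarrow{L}U$ (Curtiss, 1942, for $m=1$; Kozakiewicz, 1947).

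*The scalar identity.* Completing the square gives, for $\lambda<1/2$,

$$
\log E\,e^{a\zeta+\lambda(\zeta^2-1)}=\frac{a^2/2}{1-2\lambda}-\lambda-\tfrac12\log(1-2\lambda).
$$

This is (2), because $-\lambda x-\frac12\log(1-2\lambda x)$ vanishes at $x=0$ and has derivative $2\lambda^2x/(1-2\lambda x)$.

*Independent summands.* Write $D_0^{1/2}BD_0^{1/2}/\sigma_k=O\operatorname{diag}(\lambda_j)O'$ with $O$ orthogonal, so that $0\le\lambda_j\le\varepsilon_k$. Then $u=u_0+D_0^{1/2}Oz$ with $z\sim N_k(0,I_k)$. The vector $\tilde T_1$ is linear in $z$, and the quadratic part of $\tilde T_2$ is $\sum_j\lambda_jz_j^2$. Both are centered, so for some real numbers $a_j$,

$$
s'\tilde T_1+t\tilde T_2=\sum_{j=1}^k\{a_jz_j+t\lambda_j(z_j^2-1)\},\qquad v_k=\sum_{j=1}^k(a_j^2+2t^2\lambda_j^2). \tag{7}
$$

The second equation comes from taking variances in the first.

*The bounds.* By independence and (2),

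$$
\log E\exp(s'\tilde T_1+t\tilde T_2)=\sum_{j=1}^k\left\{\frac{a_j^2/2}{1-2t\lambda_j}+\int_0^1\frac{2t^2\lambda_j^2x}{1-2t\lambda_jx}\,dx\right\}. \tag{8}
$$

Every numerator is nonnegative, and every denominator lies between $1-2|t|\varepsilon_k$ and $1+2|t|\varepsilon_k$. With the denominators replaced by one, the sum is $v_k/2$. This proves (5).

Under (C1) and (C2), both sides of (5) tend to $(s's+2t\,s'c+t^2)/2$, which is the log mgf of the law in (6). The continuity theorem gives (6). $\square$

### S2 Proofs of the remaining results

**Proof of Proposition 3.** Take $s=0$ and $t<0$. Since $t\lambda_j\le0$, formula (8) is valid for every such $t$, and all its denominators are at least one. At $t=-2$ this gives $Ee^{-2\tilde T_2}\le e^2$, so the variables $e^{-\tilde T_2}$ are uniformly integrable. Hence (6) implies $\log Ee^{-\tilde T_2}\to1/2$.

At $t=-1$, each term of (8) is at most its value with denominator one, and those values sum to $1/2$. Keeping only the shortfall in an integral with $\lambda_j=\varepsilon_k$, we obtain

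$$
\frac12-\log Ee^{-\tilde T_2}\;\ge\;\int_0^1 2\varepsilon_k^2x\Big(1-\frac1{1+2\varepsilon_kx}\Big)dx\;\ge\;\frac{4\varepsilon_k^3}{3(1+2\varepsilon_k)}.
$$

The right side is increasing in $\varepsilon_k$ and vanishes only at zero, so (C1) follows.

The entries of $c_k$ are correlations, so the sequence is bounded. Along any subsequence on which $c_k\to c^*$, Proposition 2 gives (6) with $c^*$ in place of $c$. Uniqueness of weak limits gives $c^*=c$, which proves (C2). $\square$

**Proof of Corollary 1.** Put $d=\max_id_i$. Since $B$ is an orthogonal projection, $\varepsilon_k\le d/\sigma_k$.

(a) As $1\le y_i\le n_i-1$, we have $w_i=y_i(n_i-y_i)/n_i\ge1/2$. Thus $d\le2$ and $\varepsilon_k\le2/\sigma_k$.

(b) We have $\varepsilon_k^m\le\sum_j\lambda_j^m=\operatorname{tr}\{(BD_0)^m\}/\sigma_k^m$.

(c) Taking $s=0$ and $t=1$ in (7) gives $2\sum_j\lambda_j^2\le1$. Hence

$$
\frac{\sigma_k^2}{2}\ge\operatorname{tr}\{(BD_0)^2\}=\sum_id_i^2-2\operatorname{tr}(P_XD_0^2)+\operatorname{tr}\{(P_XD_0P_X)^2\}\ge\sum_id_i^2-2pd^2.
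$$

Therefore $\varepsilon_k^{-2}\ge2(\sum_id_i^2/d^2-2p)\to\infty$. $\square$

**Proof of Proposition 4.** In Section S1, replace $u_0,D_0,B,\tilde T_1$ by $\mu_u,V,B_S,W_k$, and let $v_k=\operatorname{var}(s'W_k+t\tilde T_2)$. The vector $W_k$ is linear in $z$, so (7), (8) and (5) hold as before. Now $v_k\to(s',t)\Sigma(s',t)'$, and the continuity theorem gives the limit. The last assertion follows from $\lambda_{\max}(V^{1/2}B_SV^{1/2})\le\lambda_{\max}(V)\le1/\tau$. $\square$

**Proof of Proposition 1.** We have $\ell_i'(\tilde u_i)=0$, $\ell_i''(\tilde u_i)=-w_i$ and $|\ell_i'''|\le n_i/4$. Taylor's theorem gives

$$
|\log R(u)|\le\frac1{24}\sum_{i=1}^kn_i|u_i-\tilde u_i|^3.
$$

It therefore suffices to show that $u_i-\tilde u_i=O_p(n_i^{-1/2})$.

For fixed $u^*$, all the $\tilde\pi_i$ lie in $(0,1)$ with probability tending to one, and $R$ may be defined arbitrarily otherwise. The delta method gives $\tilde u_i-u_i^*=O_p(n_i^{-1/2})$, which settles the case $u=u^*$.

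Also, $w_i/n_i$ has a positive limit in probability. Under (4), the conditional mean of $u_i-\tilde u_i$ is $\tau d_i(x_i\beta-\tilde u_i)$ and its conditional variance is $d_i$. Both are $O_p(n_i^{-1})$, which settles the second case.

The third case follows from the first by averaging $P\{|R(u^*)-1|>\delta\mid u^*\}$ over $u^*\sim N_k(X\beta,\tau^{-1}I_k)$ and applying bounded convergence, for each $\delta>0$. $\square$
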